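# Affine Combinations and Point Pattern Matching

Claude

*Autonomous unpublished manuscript*

**Abstract**—This paper gives a short proof of the theorem of Caetano, Caelli, Schuurmans, and Barone that, in exact point pattern matching, a map which is optimal on the edges of a $k$-tree is optimal on all pairs of points. The simplest earlier argument known to us has two geometric parts: constructing an isometry that aligns the patterns, and proving that a point is determined by its distances to a simplex. We replace both by a single use of the law of cosines. The proof is self-contained and covers every dimension, every $k$-tree with base cliques in general position, and many-to-one maps.

**Index Terms**—Point pattern matching, global rigidity, $k$-trees, barycentric coordinates.

## 1 Introduction

Point pattern matching asks for a copy of one finite point set, the template, inside another, the scene. Here, we consider the exact case, in which the scene contains an isometric copy of the template.

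### 1.1 Problem Description and Related Problems

A candidate match can be scored by comparing all pairwise distances, which leads to a quadratic assignment problem. Caetano et al. [1, Theorem 1] showed that it suffices to compare distances along the edges of a $k$-tree. This is why their polynomial time junction tree method is optimal in the exact case. The underlying question, whether some distances determine all the others, also arises in sensor network localization [2] and distance matrix completion [3].

### 1.2 Related Literature

Earlier arguments fall into three classes: *sphere intersection*, *alignment*, and *semidefinite* methods.

The first is that of [1]. An induction on the dimension shows that $n+1$ spheres in $\mathbb{R}^n$ with centers in general position share at most one point, and a second induction runs over the vertices. The sphere lemma is reused in [4].

The second is the standard argument for trilateration graphs [2], and is the simplest we know. An isometry superimposes the initial clique and its image. Every later point then coincides with its image, since otherwise their perpendicular bisector would contain a base clique. The basic step appears in [5, Lemma 2.14], where the existence of the isometry and the uniqueness of the point are taken as known.

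The third allows the image to have any dimension. Zhu, So, and Ye [6] proved rigidity in this stronger sense for lateration graphs. Alfakih, Taheri, and Ye [7] and Alfakih [8] write each vertex as an affine combination of its neighbors, build a stress matrix from the coefficients, and appeal to a separate rigidity theorem. Krislock and Wolkowicz [9] intersect faces of the semidefinite cone.

### 1.3 The Proposed Technique

We write each new template point as an affine combination of its base clique and form the same combination $g$ in the scene. One formula gives the distance from $g$ to every matched point so far, *including the new one*. That last distance is zero, so $g$ is the new matched point, and the other distances are the ones we wanted.

The ingredients are known. The formula is Lagrange's expression for the distance to a barycenter [10], which extends Stewart's theorem, and we write it in Schoenberg's form [11]. The fact that the distances in a clique fix its affine relations underlies [7], [8], [9], as well as barycentric localization [12] and affine rigidity [13]. Our contribution is the arrangement in which one equation performs the whole induction step. We have not seen it elsewhere.

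## 2 The Model

Let $d_1,\dots,d_T\in\mathbb{R}^n$ be the template and $c_1,\dots,c_S\in\mathbb{R}^n$ the scene, and put $k=n+1$. A *match* is any function $f:\{1,\dots,T\}\to\{1,\dots,S\}$. We write $e_i=c_{f(i)}$ and say that $f$ *preserves* the pair $i,j$ if
$$\|d_i-d_j\|=\|e_i-e_j\|.$$
In the *exact case*, some match preserves all pairs.

**Definition 1 ($k$-tree, base clique).** *A graph $G$ on $\{1,\dots,T\}$, numbered in order of construction, is a $k$-tree if $\{1,\dots,k\}$ is a clique and, for each $v>k$, the neighbors of $v$ among $1,\dots,v-1$ form a $k$-clique. This clique is the base clique of $v$.*

As in [1], we require each base clique to be in *general position*: its $k$ template points do not lie in an affine hyperplane. Equivalently, every point of $\mathbb{R}^n$ is a combination of them with real weights that sum to 1. (The wording in [1] is "vector subspace," but the rank test in its Appendix A is this affine condition.)

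Let $\mathcal{D}(s,t)\ge 0$ be a dissimilarity that vanishes exactly when $s=t$. This includes the indicator and Gaussian costs of [1]. The total and partial costs are
$$U_T(f)=\sum_{i,j=1}^{T}\mathcal{D}\big(\|d_i-d_j\|,\|e_i-e_j\|\big),\qquad U_G(f)=\sum_{ij\in E(G)}\mathcal{D}\big(\|d_i-d_j\|,\|e_i-e_j\|\big).$$

## 3 Optimality of the Model

In this section, we state an identity, derive the rigidity of $k$-trees from it, and conclude with the theorem.

### 3.1 A Classical Lemma

**Lemma 1.** *Let $x$ and $x_b$ ($b\in B$) be finitely many points of a Euclidean space, not necessarily distinct, and let $\alpha_b$ be real numbers that sum to 1. Then*
$$\Big\|x-\sum_{b\in B}\alpha_bx_b\Big\|^2=\frac12\sum_{a,b\in B}\alpha_a\alpha_b\Big(\|x-x_a\|^2+\|x-x_b\|^2-\|x_a-x_b\|^2\Big).\tag{1}$$

**Proof.** See Appendix A. □

All that matters is that the right-hand side involves only the weights and the distances among the given points.

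### 3.2 Global Rigidity of $k$-trees

**Lemma 2.** *Let $G$ be a $k$-tree on the template with base cliques in general position. A match that preserves the edges of $G$ preserves all pairs.*

**Proof.** See Appendix A. □

Nothing is assumed about the position or distinctness of the matched scene points.

### 3.3 Equivalence of the Sparse and Full Models

The main theorem of [1] follows.

**Theorem 1.** *Let $G$ be a $k$-tree on the template with base cliques in general position. In the exact case, every minimizer of $U_G$ is a minimizer of $U_T$.*

**Proof.** See Appendix A. □

Appendix B follows the argument through a numerical example.

## 4 Discussion

To compare proofs fairly, we take both from first principles and set aside the passage from rigidity to costs, which they share. The alignment argument of Section 1.2 then has the following steps.

| Alignment argument | Present proof |
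|---|---|
| Express inner products by distances and expand a square | Lemma 1 |
| Define an affine map from the initial simplex and verify that it is an isometry | Form one weighted sum, $g$ |
| Invert the isometry, or show that it preserves general position | Not needed |
| Prove, by bisectors or spheres, that distances to a simplex determine a point | Put $j=v$ in (2) |
| Induct on the vertices | Same |

Thus, the calculation with which the alignment argument begins is already enough to finish the proof. The other approaches require, in addition, an induction on the dimension with rank computations [1] or semidefinite matrix theory [7], [8], [9].

The shorter proof also uses weaker hypotheses. It never refers to the dimension of the scene. Nor does it need $B$ to be a clique, because pairs inside $B$ are covered by the induction hypothesis. It therefore applies whenever each vertex after an initial clique is an affine combination of its earlier neighbors. In particular, it recovers the universal rigidity of lateration frameworks in general position [6].

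Like the theorem in [1], the result gives no guarantee in the presence of jitter.

## 5 Conclusion

The optimality of the $k$-tree model for exact matching follows from one identity and one induction. The same equation locates each new point and supplies all of its missing distances.

## Appendix A

**Proof of Lemma 1.** Since the weights sum to 1, we have $x-\sum_b\alpha_bx_b=\sum_b\alpha_b(x-x_b)$. The squared norm of this vector is $\sum_{a,b}\alpha_a\alpha_b\langle x-x_a,x-x_b\rangle$. Now substitute the law of cosines,
$$2\langle x-x_a,x-x_b\rangle=\|x-x_a\|^2+\|x-x_b\|^2-\|x_a-x_b\|^2.\qquad\square$$

**Proof of Lemma 2.** We show by induction on $v$ that all pairs in $\{1,\dots,v\}$ are preserved. This holds for $v=k$, since those vertices form a clique.

Let $v>k$ have base clique $B$. By general position, $d_v=\sum_{b\in B}\alpha_bd_b$ with $\sum_b\alpha_b=1$. Put $g=\sum_{b\in B}\alpha_be_b$.

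For every $j\le v$, all pairs in $B\cup\{j\}$ are preserved: by induction if $j<v$, and because this set is a clique if $j=v$. The right-hand side of (1) is therefore the same for the points $d_j,(d_b)_{b\in B}$ as for $e_j,(e_b)_{b\in B}$. Hence,
$$\|d_j-d_v\|=\|e_j-g\|\qquad\text{for all } j\le v.\tag{2}$$
Taking $j=v$ gives $g=e_v$. Then (2) says that every pair $j,v$ with $j\le v$ is preserved. □

**Proof of Theorem 1.** Both costs are nonnegative, and in the exact case some match has $U_G=0$. Any minimizer $f$ of $U_G$ thus has $U_G(f)=0$, so it preserves every edge. By Lemma 2, it preserves all pairs. Hence $U_T(f)=0$, which is the minimum. □

## Appendix B

This example is for illustration only. Take $n=2$ and
$$d_1=(0,0),\quad d_2=(1,0),\quad d_3=(0,1),\quad d_4=(1,1),\quad d_5=(3,2).$$
Attach vertex 4 to $\{1,2,3\}$ and vertex 5 to $\{2,3,4\}$. The only pair that is not an edge is $1,5$.

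Suppose that $f$ preserves the edges. Since $d_5=-d_2-2d_3+4d_4$, we put $g=-e_2-2e_3+4e_4$. The edges $23$, $24$, and $34$ have squared lengths 2, 1, and 1, so (1) becomes
$$\|e_j-g\|^2=-\|e_j-e_2\|^2-2\|e_j-e_3\|^2+4\|e_j-e_4\|^2+8.$$
For $j=5$, this is $-8-20+20+8=0$, so $g=e_5$. For $j=1$, it is $-1-2+8+8=13$. Thus $\|e_1-e_5\|^2=13=\|d_1-d_5\|^2$.
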